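\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\pehe}{\epsilon_{\mathrm{PEHE}}}

\title{A Short Proof of the PAC-Bayes Overlap Bound\\
for Individualized Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a treatment effect estimate cannot be measured directly, because each individual reveals only one potential outcome. Zhang, Bellot and van der Schaar bounded this error by factual losses, factual and counterfactual posterior variances, and an overlap coefficient. We give a short proof of their bound. Applying the Cauchy--Schwarz inequality with the two treatment probabilities as weights reduces the problem to one ordinary regression bound per treatment group. The argument involves no counterfactual risk, gives explicit constants, and shows that the bound remains true when the counterfactual variance is deleted.
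\end{abstract}

\section{Introduction}
Deciding whom to treat requires comparing an outcome that will be seen with one that will not. In observational data the treated and untreated also differ systematically. For example, if a drug is given mostly to severely ill patients, a model may fit the recorded responses well and still be wrong about mild cases. A guarantee for such a model has to account both for sampling error and for the overlap between the two groups.

The main theorem of Zhang, Bellot and van der Schaar \cite[Theorem 1]{zhang} is a guarantee of this kind. What makes it look difficult is its coefficients. For an overlap coefficient $\tilde D>1$, the squared loss of the posterior mean has weight $2\tilde D$, while the factual posterior variance has weight only $\tilde D+1$. An ordinary PAC-Bayes bound gives these two terms the same weight. After the customary split $(a-b)^2\le 2a^2+2b^2$ and a change of measure costing $\tilde D$, that weight is $2\tilde D$, which is too large. We observe that a different split makes it $\tilde D$, which is small enough for both terms.

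Our \textbf{contributions} are the following.
\begin{enumerate}
\item We prove the bound from first principles, using one pointwise inequality and one estimate on the factual sample of each group.
\item We obtain a slightly stronger statement, with explicit constants and no counterfactual variance.
\item We cover both usual meanings of a sub-Gaussian loss: the uniform one, for any hypothesis class, and the prior-averaged one, for the Gaussian linear model of \cite{zhang}. An example shows that the second does not suffice for arbitrary classes.
\end{enumerate}

\subsection{Related work}
Shalit et al.\ \cite{shalit} bounded the treatment effect error by twice the sum of a factual and a counterfactual risk. Later analyses \cite{johansson,csillag} also reduce it to the risks of the two outcome models. Our first step is a variant of this reduction. The weighted inequality that we use is classical, and what we add is the choice of weights that cancels against the overlap coefficient.

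The analysis in \cite{zhang} goes through a bound on the counterfactual Gibbs risk (Theorem 2 there). This is a regression analogue of the domain adaptation bound of Germain et al.\ \cite{germainDA}, which splits a risk into the disagreement and the joint error of two hypotheses and weights the latter by a density ratio. We keep the density ratio and dispense with the split. We know of no other proof of the theorem. Our comparison in Section~\ref{sec:why} rests on the main text of \cite{zhang}, as we have not seen its appendix.

The PAC-Bayes inequality that we use is standard. It descends from McAllester \cite{mcallester}, and its sub-Gaussian form appears in \cite{arc,germain} and \cite[Theorem 5.1]{alquier}. We include the usual proof, so that no result is used as a black box.

\section{Problem formulation}
We use the potential outcomes framework \cite{rubin} and stay close to the notation of \cite{zhang}.

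\textbf{Set up.} An individual has a context $X$, a treatment $T\in\{0,1\}$ and real potential outcomes $Y(0),Y(1)$. Write $q_t=\Pr(T=t)$, so that the joint density of $(X,T)$ is $p(x,t)=q_t\,p(x|t)$. Let $\mathcal P_t$ be the law of $(X,Y)$ given $T=t$. For each $t$ we observe a sample $(\mathbf X_t,\mathbf Y_t)=\{(x_{i,t},y_{i,t})\}_{i=1}^{N_t}$, drawn i.i.d.\ from $\mathcal P_t$.

\textbf{Assumption 1} (Identifiability). \textit{The observed outcome is $Y=Y(T)$, the pair $(Y(0),Y(1))$ is independent of $T$ given $X$, and $0<p(t|x)<1$ for all $x,t$.}

Consequently $m_t(x)=\E[Y(t)|X=x]$ is the regression function of $\mathcal P_t$. The overlap coefficient of \cite{zhang}, with its dependence on $t$ made visible, is
\[
\tilde D_t=1+\sup_x\frac{p(x,1-t)}{p(x,t)}.
\]
We take it to be finite, since the bound is otherwise empty.

\textbf{Objective.} Predictors $g_0,g_1$ estimate the effect $\tau=m_1-m_0$ with error
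\[
\pehe(g_0,g_1)=\int\big(g_1(x)-g_0(x)-\tau(x)\big)^2p(x)\,dx .
\]

\textbf{Notation.} The factual risk of a predictor $g$ is $R_t(g)=\E_{\mathcal P_t}(g(x)-y)^2$. Let $\pi_t$ be a prior on a class $\mathcal F$ of predictors, both fixed before the data are seen, with $(f,x)\mapsto f(x)$ measurable. Put $r_t=\inf_{f\in\mathcal F}R_t(f)$. A posterior $\hat\rho_t$ is any distribution on $\mathcal F$ under which $f(x)$ has a mean $\mu_t(x)$ and a variance $\sigma_t^2(x)$. Its empirical loss, and its empirical variance on group $j$, are
\[
L_{\hat\rho_t}=\frac1{N_t}\sum_{i=1}^{N_t}\big(\mu_t(x_{i,t})-y_{i,t}\big)^2,
\qquad
\Var_{\hat\rho_t}(\mathbf X_j)=\frac1{N_j}\sum_{i=1}^{N_j}\sigma_t^2(x_{i,j}).
\]
The centred loss is $V_t(f,x,y)=R_t(f)-(f(x)-y)^2$.

\textbf{Assumption 2} (Sub-Gaussian loss). \textit{For each $t$, the risk $R_t$ is finite on $\mathcal F$, and one of the following holds for some $s_t\ge0$.}
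\begin{itemize}
\item[(U)] \textit{The class and prior are arbitrary, and $\E_{\mathcal P_t}e^{\gamma V_t}\le e^{\gamma^2s_t^2/2}$ for $\pi_t$-almost every $f$ and all $\gamma\in\mathbb R$.}
\item[(A)] \textit{The class consists of the maps $w^\top\phi(x)$ for a fixed $\phi:\mathcal X\to\mathbb R^d$, the prior is $w\sim\mathcal N(0,\lambda_t^{-1}I)$, and $\E_{\pi_t}\E_{\mathcal P_t}e^{\gamma V_t}\le e^{\gamma^2s_t^2/2}$ for all $\gamma\in\mathbb R$.}
\end{itemize}
The statement in \cite{zhang} does not define ``sub-Gaussian'', so we allow either meaning. Condition (U) is the one in \cite{alquier}. Condition (A) is the definition in \cite{germain}, applied to the model and prior of \cite{zhang}.

\section{Intuition and results}
The idea is already visible when there is no confounding.

\textbf{Toy example} - \textit{A randomized trial.} Let $T$ be independent of $X$, let both outcomes be zero, and predict constants $a_0,a_1$. Then $\pehe=(a_1-a_0)^2$, $R_t=a_t^2$ and $\tilde D_t=1/q_t$. Since $q_0+q_1=1$, the Cauchy--Schwarz inequality gives
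\begin{equation}\label{eq:cs}
(a_1-a_0)^2\le\frac{a_0^2}{q_0}+\frac{a_1^2}{q_1},
\end{equation}
with equality at $(a_0,a_1)=(-q_0,q_1)$. The right side is exactly $\tilde D_0R_0+\tilde D_1R_1$. The overlap coefficients thus already pay for separating the two groups, and no further factor of two is needed.

\subsection{Generalization bounds}
We first state the bound of \cite{zhang}, with values for the quantities $C_{t,j}$ that its statement leaves unspecified. The complete proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all posteriors $\hat\rho_0,\hat\rho_1$,
\begin{align}
\pehe(\mu_0,\mu_1)\le\sum_{t=0}^1\Big(&2\tilde D_tL_{\hat\rho_t}
+(\tilde D_t+1)\Var_{\hat\rho_t}(\mathbf X_t)+\Var_{\hat\rho_t}(\mathbf X_{1-t})\nonumber\\
&+\frac{C_{t,1}}{N_tN_{1-t}}\KL(\hat\rho_t\|\pi_t)
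+\frac{C_{t,2}}{N_tN_{1-t}}\,\frac1\delta+C_{t,3}\Big),\label{eq:main}
\end{align}
where $C_{t,1},C_{t,2}$ are linear in the sample sizes and $C_{t,3}$ is constant:
\[
(C_{t,1},\,C_{t,2},\,C_{t,3})=
\begin{cases}
\tilde D_t\cdot(N_{1-t},\ N_{1-t},\ s_t^2/2)&\text{under (U)},\\
\tilde D_t\cdot(N_{1-t},\ 4r_tN_{1-t},\ r_t)&\text{under (A)}.
\end{cases}
\]
The inequality remains true without the terms $\Var_{\hat\rho_t}(\mathbf X_{1-t})$.
\end{theorem}

Theorem~\ref{thm:main} follows by substituting the second of the next two statements into the first. The first extends the toy example to every population.

\begin{theorem}\label{thm:pop}
Under Assumption 1, all predictors $g_0,g_1$ satisfy
\[
\pehe(g_0,g_1)\le\tilde D_0R_0(g_0)+\tilde D_1R_1(g_1).
\]
\end{theorem}

This is the only causal step, and the toy example shows that equality can occur. What remains concerns regression on a single i.i.d.\ sample.

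\begin{theorem}\label{thm:fact}
Fix $t$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every posterior $\hat\rho_t$ satisfies
\begin{align}
R_t(\mu_t)&\le\E_{\hat\rho_t}R_t(f)\le L_{\hat\rho_t}+\Var_{\hat\rho_t}(\mathbf X_t)
+\frac{\KL(\hat\rho_t\|\pi_t)+\ln(1/\eta)}{N_t}+\frac{s_t^2}{2}
&&\text{under (U)},\label{eq:U}\\
R_t(\mu_t)&\le 2L_{\hat\rho_t}+\frac{2r_t}{N_t\eta}+r_t
&&\text{under (A)}.\label{eq:A}
\end{align}
\end{theorem}

The two cases are alternatives. A reader who adopts one definition of sub-Gaussianity needs only the corresponding line.

\subsubsection{Why is no counterfactual risk needed?}\label{sec:why}
For one treatment, let $M$, $S$ and $S'$ be the population versions of the loss, the factual variance and the counterfactual variance. The factual Gibbs risk is $M+S$, and \cite[Theorem 2]{zhang} bounds the counterfactual one by $S'/2+(\tilde D_t-1)(M+S/2)$. Twice their sum is
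\[
2\tilde D_tM+(\tilde D_t+1)S+S',
\]
which accounts for the coefficients in \eqref{eq:main}. This expression is quadratic in the posterior, that is, an average over pairs of hypotheses. Passing to its empirical version calls for concentration of quantities other than the loss, on both samples.

Theorem~\ref{thm:pop} and Jensen's inequality give the smaller expression $\tilde D_t(M+S)$. This is a posterior average of the loss itself, so the standard PAC-Bayes argument applies to it directly.

\subsection{Why distinguish two sub-Gaussian conditions?}
The variables $V_t(f,x_{i,t},y_{i,t})$ are independent for fixed $f$, but in general not once $f$ is drawn from the prior. An averaged bound for one observation therefore cannot be multiplied across the sample. Appendix~\ref{app:rem} gives a prior for which the averaged condition holds and \eqref{eq:main} fails for every choice of constants. The same example shows that \cite[Corollary 4]{germain} should be read with the uniform condition.

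A proof under (A) must therefore use the model. Ours shows that (A) forces $\phi(x)$ to equal a fixed vector up to sign, after which Chebyshev's inequality is enough. This restrictiveness belongs to the hypothesis itself whenever it is combined with a Gaussian linear model. It is the reason we allow arbitrary classes in (U), which holds, for instance, whenever predictions and outcomes are uniformly bounded.

\section{Discussion}
Weighting the two prediction errors by the treatment probabilities turns the bound of \cite{zhang} into a consequence of ordinary regression bounds. Theorem~\ref{thm:pop} makes no assumption on tails or on the hypothesis class, so any other bound on the factual risks can be inserted in the same way.

Since the counterfactual variance can be deleted from \eqref{eq:main}, its presence there does not by itself explain the benefit of penalizing it. The experimental evidence for that penalty in \cite{zhang} is unaffected.

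\appendix
\section{Proofs}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Put $a_t=g_t-m_t$. By the definition of $\tilde D_t$,
\[
p(x)=p(x,t)+p(x,1-t)\le\tilde D_t\,q_t\,p(x|t).
\]
Apply \eqref{eq:cs} at each $x$. The factors $q_t$ cancel:
\[
\int(a_1-a_0)^2p(x)\,dx\le\sum_t\int\frac{a_t^2}{q_t}\,p(x)\,dx
\le\sum_t\tilde D_t\int a_t^2\,p(x|t)\,dx .
\]
Since $m_t$ is the regression function of $\mathcal P_t$, the last integral is at most $R_t(g_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fact}]
We drop the index $t$.

\textbf{Under (U).} Let $\hat R(f)=\frac1N\sum_i(f(x_i)-y_i)^2$ and $G(f)=N(R(f)-\hat R(f))$. For fixed $f$, $G(f)$ is a sum of $N$ independent copies of $V$, so $\E e^{G(f)}\le e^{Ns^2/2}$ for $\pi$-almost every $f$. By Tonelli's theorem and Markov's inequality, $\E_\pi e^{G}\le e^{Ns^2/2}/\eta$ with probability at least $1-\eta$. On this event take any $\hat\rho$ with $\KL(\hat\rho\|\pi)<\infty$, the claim being trivial for the others. Jensen's inequality gives
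\[
\E_{\hat\rho}G-\KL(\hat\rho\|\pi)=\E_{\hat\rho}\ln\frac{e^{G}}{d\hat\rho/d\pi}
\le\ln\E_\pi e^{G}\le\frac{Ns^2}{2}+\ln\frac1\eta .
\]
Divide by $N$ and use $\E_{\hat\rho}\hat R=L_{\hat\rho}+\Var_{\hat\rho}(\mathbf X)$. This is the second inequality in \eqref{eq:U}. The first holds by convexity of the square.

\textbf{Under (A).} As $R$ is finite, $y$ and $\phi=\phi(x)$ are square integrable. Let $\Sigma=\E\phi\phi^\top$. For fixed $(x,y)$, $V$ equals $w^\top(\Sigma-\phi\phi^\top)w$ plus an affine function of $w$. If this matrix has an eigenvalue $\alpha>0$, then integrating along its eigenvector shows that $\E_\pi e^{kV}=\infty$ for integers $k>\lambda/(2\alpha)$. But (A) implies that almost surely $\E_\pi e^{kV}<\infty$ for all integers $k$. Hence $\phi\phi^\top-\Sigma$ is almost surely positive semidefinite. Its trace has mean zero, so it vanishes almost surely. Thus, almost surely, $\phi(x)=\xi(x)v$ for a fixed vector $v$ and a sign $\xi(x)\in\{\pm1\}$.

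Put $Z=\xi(x)y$ and let $\bar Z$ be its sample mean. The loss of $w$ is $(w^\top v-Z)^2$, so $\Var Z\le r$. The loss of $\mu$ is $(u-Z)^2$ with $u=\E_{\hat\rho}[w^\top v]$, so $(u-\bar Z)^2\le L_{\hat\rho}$. Therefore, for every $\hat\rho$,
\begin{equation}\label{eq:scalar}
R(\mu)=(u-\E Z)^2+\Var Z\le 2L_{\hat\rho}+2(\bar Z-\E Z)^2+r .
\end{equation}
By Chebyshev's inequality, $(\bar Z-\E Z)^2\le r/(N\eta)$ with probability at least $1-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:fact} to each group with $\eta=\delta/2$. Both conclusions hold together with probability at least $1-\delta$. Substitute them into Theorem~\ref{thm:pop} with $g_t=\mu_t$, and use $\ln(2/\delta)\le1/\delta$. Each resulting term is at most the corresponding term of \eqref{eq:main}. The unused terms of \eqref{eq:main}, which include $\Var_{\hat\rho_t}(\mathbf X_{1-t})$, are nonnegative.
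\end{proof}

\section{Remarks on the hypotheses}\label{app:rem}
Nothing in this appendix is used in the proof above.

\textbf{The averaged condition does not suffice for arbitrary priors.} Let $X$ be uniform on $[0,1)$, let $T$ be an independent fair coin, and let $Y(0)=Y(1)=0$. Let $\pi_0$ be the point mass at the zero function. To draw $f\sim\pi_1$, choose $k\ge1$ with probability $2^{-k}$, cut $[0,1)$ into $2k$ equal cells, let $B$ be the union of $k$ cells chosen uniformly, and set $f=k^{1/4}\mathbf 1_B$.

Given $f$, the variable $V_1$ equals $\pm\sqrt k/2$ with equal probability. So $V_1$ is symmetric and $K:=\E e^{V_1^2}=\sum_k2^{-k}e^{k/4}$ lies in $[1,\infty)$. Since $\E V_1^{2j}\le j!\,K$ and $(2j)!\ge(j!)^2$,
\[
\E_{\pi_1}\E_{\mathcal P_1}e^{\gamma V_1}
=1+\sum_{j\ge1}\frac{\gamma^{2j}\,\E V_1^{2j}}{(2j)!}\le e^{K\gamma^2},
\]
and the averaged condition holds.

Now take $N_0=N_1=N$ and $k=N$. Whatever the data, at least $N$ of the $2N$ cells contain no treated point. Let $B$ be a union of $N$ such cells, let $\hat\rho_1$ be the point mass at $N^{1/4}\mathbf 1_B$, and let $\hat\rho_0=\pi_0$. All empirical losses and variances vanish, and $\KL(\hat\rho_1\|\pi_1)=\ln\big(2^N\binom{2N}{N}\big)\le N\ln8$. For $\delta=1/2$, any linear $C_{t,1},C_{t,2}$ and any constant $C_{t,3}$, the right side of \eqref{eq:main} stays bounded as $N\to\infty$. The left side is $\sqrt N/2$.

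\textbf{Conditional density ratios.} We have used the ratio of joint densities, as in \cite{zhang}. The bound \eqref{eq:main} also holds, with other constants, if $\tilde D_t$ is replaced by $1+D'_t$, where $D'_t=\sup_xp(x|1-t)/p(x|t)\ge1$. To see this, note that $h_t(x)=p(x)/p(x|t)$ is at most $D'_t$ and has mean one under $\mathcal P_t$, and that
\[
\pehe(\mu_0,\mu_1)\le2\sum_t\E_{\mathcal P_t}\big[h_t(x)(\mu_t(x)-y)^2\big].
\]
Under (U) we have $\E_{\mathcal P_t}V_t^2\le s_t^2$. An additive change of measure, in the spirit of \cite{csillag}, then gives
\[
\E_{\mathcal P_t}\big[h_t(x)(f(x)-y)^2\big]=R_t(f)-\E_{\mathcal P_t}[h_tV_t]\le R_t(f)+D'_ts_t .
\]
Jensen's inequality and \eqref{eq:U} yield the bound with coefficient $2$ on both $L_{\hat\rho_t}$ and $\Var_{\hat\rho_t}(\mathbf X_t)$, which is less than required. Under (A), use $h_t\le D'_t$, and in \eqref{eq:scalar} split the square by $(a+b)^2\le(1+1/D'_t)a^2+(1+D'_t)b^2$. The coefficient of $L_{\hat\rho_t}$ becomes $2(1+D'_t)$, and the remaining terms keep their form.

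\end{document}
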